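# Fast sketches recover the nearest orthogonal matrix with fewer rows than any row selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palitta and Simoncini proposed replacing the orthogonal polar factor $T$ of a tall matrix $A\in\mathbb R^{m\times n}$ by the nearest $S^\top S$-orthogonal matrix $P=A(A^\top S^\top SA)^{-1/2}$, where $S$ is a sketch with $s$ rows. We study how many rows guarantee $\|P-T\|_2\le\varepsilon$, with no assumption on the conditioning of $A$. The answer is not determined by the quality of $S$ as a subspace embedding. If $S$ selects and rescales rows of $A$, even in the best possible way, then $s=\Theta(\varepsilon^{-2}n\log^2n)$ in the worst case. Fast oblivious sketches need fewer rows. A subsampled trigonometric transform succeeds with $O(\varepsilon^{-2}n\log n)$ rows, its usual embedding dimension. A sparse sketch succeeds with the optimal $O(\varepsilon^{-2}n)$ rows and $O((\varepsilon^{-1}+\log n)\log n)$ nonzeros per column. The same results hold for the distance between the randomized and the exact Q factors of $A$.

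## 1 Introduction

For $A\in\mathbb R^{m\times n}$ of full column rank, the classical problem

$$\min_{Q^\top Q=I}\|A-Q\|_*,\qquad *=2,F,\tag{1}$$

is solved by the polar factor $T=A(A^\top A)^{-1/2}$; see Björck and Bowie [4]. To lower the cost for large $m$, Palitta and Simoncini [17] pose (1) in the semi-inner product defined by a sketching matrix $S\in\mathbb R^{s\times m}$. Their $S^\top S$-SVD $A=W\Theta V^\top$ yields the minimizer

$$P=WV^\top=A(A^\top S^\top SA)^{-1/2}.$$

They prove that $P$ is nearly orthogonal and that $\|A-P\|_2$ is comparable with $\|A-T\|_2$. These properties do not place $P$ near $T$: when $\|A\|_2$ is large, every nearly orthogonal matrix has them. The distance $\|P-T\|_2$ is measured in their last experiment, but it is not bounded. This distance decides whether sketching computes the solution of the original problem, and it is our subject.

Earlier work leaves a logarithmic gap. Let $S$ have distortion $\eta$ on $\mathrm{Range}(A)$. Standard analyses of sketched orthogonalization control the conditioning of the computed basis [1, 8], but not its rotation within the range. Li's multiplicative perturbation bounds for the polar factor [13] are free of the condition number in the Frobenius norm. In the 2-norm, the bounds for the Cholesky factor [6, 7] and Mathias's first-order bound for the square root [14] have size $\eta\log n$, because of triangular truncation [12]. Compensating for this factor multiplies $s$ by $\log^2n$.

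We show that this loss is unavoidable for row selection and does not occur for two standard families of fast sketches. The table gives orders of magnitude for $s$, for a fixed failure probability and $\log m\le n/\log^2n$.

| Sketch | $\varepsilon$-embedding | $\Vert P-T\Vert_2\le\varepsilon$ through the $\eta\log n$ bound | This paper |
|---|---|---|---|
| Sparse | $\varepsilon^{-2}n$ [10] | $\varepsilon^{-2}n\log^2n$ | $\varepsilon^{-2}n$ (Theorem 2) |
| Trigonometric | $\varepsilon^{-2}n\log n$ [18] | $\varepsilon^{-2}n\log^3n$ | $\varepsilon^{-2}n\log n$ (Theorem 3) |
| Best row selection | $\varepsilon^{-2}n$ [3] | $\varepsilon^{-2}n\log^2n$ | $\varepsilon^{-2}n\log^2n$ is necessary (Theorem 4) |

Thus the linear-size sparsifiers of Batson, Spielman and Srivastava [3] have no counterpart for the polar factor. In contrast, for $\varepsilon\le1/\log n$, sparse sketches recover $T$ with the parameters that Nelson and Nguyen [15] conjectured for the weaker embedding property. That conjecture was recently proved by Heidary [10].

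Our first step reduces the polar problem, deterministically and up to a constant, to a Cholesky problem. For Gaussian $S$ the resulting Cholesky factor has independent entries [2]. Fast sketches offer neither this independence nor tails strong enough for a net argument. We instead estimate the off-diagonal blocks of a hierarchy of Schur complements. For this we use two ideas from [10]: random entries are represented as multiplication operators, and the moment order enters the estimates additively with the dimension. We derive approximate algebraic relations between these operators, and these relations make the leading part of each block cancel.

The paper is organized as follows. Section 2 introduces the sketches. Section 3 relates the polar and QR problems, and section 4 sets up the moment method. Section 5 treats fast sketches and section 6 treats row selection. Section 7 contains conclusions.

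*Notation.* Throughout, $n\ge2$, $\varepsilon,\delta\in(0,1/2]$, and

$$h=\lceil\log_2n\rceil,\qquad p=\lceil2\log(n/\delta)\rceil .$$

The letter $C$ denotes absolute constants that may change from line to line. We write $\sigma_i(M)$ for the $i$th largest singular value, $M_{JK}$ for a submatrix, and $\operatorname{triu}(M)$ for the strictly upper triangular part. All arithmetic is exact.

## 2 Subspace embeddings and fast sketches

A matrix $S$ is an *$\eta$-embedding* of a subspace if $|\,\|Sx\|^2-\|x\|^2|\le\eta\|x\|^2$ on that subspace. Let $A=U\Sigma Y^\top$ be the thin SVD, with $\sigma_1\ge\dots\ge\sigma_n>0$, and set

$$G=U^\top S^\top SU=I+E,\qquad \eta=\|E\|_2 .$$

When $G$ is nonsingular, let $G=R^\top R$ be its Cholesky factorization and let $X=\Sigma(\Sigma G\Sigma)^{-1/2}$. Then $T=UY^\top$ and $P=UXY^\top$, and

$$\|P-T\|_2=\|X-I\|_2,\qquad X^\top GX=I,\qquad X=\Sigma X^\top\Sigma^{-1}.\tag{2}$$

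Since $G^{-1}=XX^\top$,

$$\|P-T\|_2\le\varepsilon\le\tfrac14\quad\Longrightarrow\quad\eta\le4\varepsilon .\tag{3}$$

The lower bound $s=\Omega(\min\{m,\varepsilon^{-2}n\})$ for oblivious embeddings [16] therefore applies to our problem too.

**Definition 1.** We consider three families of sketches.

1. *Sparse sketches* (SparseStack [11]). Let $s=\zeta b$, and split $\{1,\dots,s\}$ into blocks $\mathcal B_1,\dots,\mathcal B_\zeta$ of size $b$. Column $i$ of $S$ is $\zeta^{-1/2}\sum_{t=1}^\zeta\xi_{(t,i)}$. The vectors $\xi_{(t,i)}$ are independent and uniform on $\{\pm e_r:r\in\mathcal B_t\}$.
2. *Trigonometric sketches.* Here $S=\sqrt{m/s}\,DF\Xi$. The matrix $\Xi$ is diagonal with independent uniform signs, and $F$ is orthogonal with $F_{ij}^2\le2/m$. Independently, $D$ samples $s$ rows uniformly, with or without replacement. This covers the Hadamard transform and the cosine transform used in [17].
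3. *Row selections.* Each row of $S$ has at most one nonzero. Its position and value may depend on $A$ in any way.

## 3 The randomized polar factor and randomized QR

The matrix $X$ depends on $\Sigma$, whereas $R$ does not. The next theorem removes the singular values from the problem.

**Theorem 1.** *If $\eta\le1/2$, then $\|P-T\|_2\le C\|R-I\|_2$.*

*Proof.* The matrices $X^{\pm1}$ and $R^{\pm1}$ have norm at most $\sqrt2$. For $k\in\mathbb Z$, let $\Pi_k$ project onto the coordinates with $2^{-k-1}<\sigma_i\le2^{-k}$, and write $M_{kl}=\Pi_kM\Pi_l$. Both $R$ and $R^{-1}$ are block upper triangular.

The formula $B^{-1/2}=\frac2\pi\int_0^\infty(B+t^2I)^{-1}dt$ and the resolvent identity give

$$X-I=-\frac2\pi\int_0^\infty(G+t^2\Sigma^{-2})^{-1}\,E\,\Sigma(\Sigma^2+t^2I)^{-1}\,dt .$$

The first factor of the integrand has norm at most $2$. With $\tau=2^{-k-1}$ we have $\|\Sigma(\Sigma^2+t^2I)^{-1}\Pi_k\|_2\le2\tau/(\tau^2+t^2)$. Hence

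$$\|(X-I)\Pi_k\|_2\le4\eta,\qquad\|(X^{-1}-I)\Pi_k\|_2=\|X^{-1}(X-I)\Pi_k\|_2\le6\eta .\tag{4}$$

By (2), both $M=X$ and $M=X^{-1}$ satisfy $M=\Sigma M^\top\Sigma^{-1}$. For $k>l$ this yields

$$\|M_{kl}\|_2\le2^{l-k+1}\|M_{lk}\|_2\le12\eta\,2^{l-k}.$$

The matrix $O=RX$ is orthogonal, so $O^\top=X^{-1}R^{-1}$. For $k>l$,

$$O_{kl}=\sum_{j\ge k}R_{kj}X_{jl},\qquad (O^\top)_{kl}=\sum_{j\le l}(X^{-1})_{kj}(R^{-1})_{jl},$$

and both sums have norm at most $34\eta\,2^{l-k}$. The norm of a single block subdiagonal or superdiagonal is the largest norm of its blocks. The part of $O$ outside the main block diagonal thus has norm at most $68\eta$.

Since $O-I=R(X-I)+(R-I)$, (4) bounds each diagonal block of $O-I$ by $6\eta+\|R-I\|_2$. Therefore

$$\|X-I\|_2=\|R^{-1}(O-R)\|_2\le\sqrt2\,(74\eta+2\|R-I\|_2).$$

Finally, $E=R^\top(R-I)+(R-I)^\top$ gives $\eta\le3\|R-I\|_2$. $\square$

Conversely, the Cholesky problem is a limit of polar problems.

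**Proposition 1.** *Let $\Sigma=\operatorname{diag}(\tau,\tau^2,\dots,\tau^n)$. As $\tau\to0^+$, $X\to R^{-1}$ uniformly over all $G$ with $\eta\le1/2$.*

*Proof.* Take any sequences $\tau_k\to0$ and $G_k$. Pass to a subsequence along which $G_k\to G$ and $X_k\to X_*$. Each $X$ has positive diagonal, and $X_{ij}=\tau^{i-j}X_{ji}$ by (2). So $X_*$ is upper triangular, has nonnegative diagonal, and satisfies $X_*^\top GX_*=I$. It is therefore the inverse Cholesky factor of $G$. The claim follows from the continuity of that factor. $\square$

**Remark 1.** Let $Q$ be the Q factor of $A$, and let $Q_S$ be the $S^\top S$-orthogonal factor produced by randomized QR [1]. With $Q$ in place of $U$ in the definition of $R$, we have $Q_S=QR^{-1}$. The proofs below estimate $\|R-I\|_2$ directly, so Theorems 2–4 also hold with $\|Q_S-Q\|_2$ in place of $\|P-T\|_2$.

### 3.1 On the off-diagonal blocks of the Cholesky factor

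For $0\le j<h$, cut $\{1,\dots,n\}$ into consecutive intervals of length $2^{j+1}$, the last one possibly shorter. For such an interval $J$, let $J_-$ consist of its first $2^j$ indices, $J_+$ of the remaining ones, and $J_0$ of all indices preceding $J$. The corresponding coordinate projectors are $\Pi_-,\Pi_+,\Pi_0$.

Let $\mathcal D_j$ be the family of these intervals with $J_+\neq\emptyset$. There are $n-1$ intervals in total, and the sets $J_-\times J_+$ partition the strict upper triangle. Blocks at one level have disjoint rows and columns, so

$$\|\operatorname{triu}(M)\|_2\le\sum_{j<h}\max_{J\in\mathcal D_j}\|\Pi_-M\Pi_+\|_2 .\tag{5}$$

This splitting is classical; cf. [7, 12]. Define $K_J=E_{J_-J_0}G_{J_0J_0}^{-1}E_{J_0J_+}$, with $K_J=0$ if $J_0=\emptyset$, and

$$\beta_1=\sum_{j<h}\max_{J\in\mathcal D_j}\|E_{J_-J_+}\|_2,\qquad\beta_2=\sum_{j<h}\max_{J\in\mathcal D_j}\|K_J\|_2 .$$

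**Proposition 2.** *Let $\eta\le1/2$. Then*

$$\|R-I\|_2\le\eta+\sqrt2(\beta_1+\beta_2).\tag{6}$$

*If also $\beta_1\le1/3$, then*

$$\|R-I\|_2\le2\eta+2\|\operatorname{triu}(E)\|_2+3\beta_2 .\tag{7}$$

*Proof.* Each $R_{ii}^2$ lies between the extreme eigenvalues of $G$, so $|R_{ii}-1|\le\eta$. Comparing blocks in $G=R^\top R$ gives

$$R_{J_-J_+}=R_{J_-J_-}^{-\top}(E_{J_-J_+}-K_J).$$

The matrix $R_{J_-J_-}^{-1}$ is a submatrix of $R^{-1}$ and has norm at most $\sqrt2$. Now (5) gives (6). The same identity shows that

$$\|(R-E)_{J_-J_+}\|_2\le\sqrt2\,\|R-I\|_2\|E_{J_-J_+}\|_2+\sqrt2\,\|K_J\|_2 .$$

Applying (5) to $R-E$, we obtain

$$\|R-I\|_2\le\eta+\|\operatorname{triu}(E)\|_2+\sqrt2\beta_1\|R-I\|_2+\sqrt2\beta_2 .$$

Since $\sqrt2\beta_1<1/2$, (7) follows. $\square$

The bounds $\beta_1\le h\eta$ and $\beta_2\le2h\eta^2$, together with (6) and Theorem 1, give the following.

**Corollary 1.** *Let $S$ be an $\varepsilon$-embedding of $\mathrm{Range}(A)$. Then $\|P-T\|_2\le Ch\varepsilon$. Suppose also that $\|E_{JJ}\|_2\le\varepsilon(\sqrt{2^j/n}+1/h)$ for all $j$ and $J\in\mathcal D_j$. Then $\|P-T\|_2\le C(\varepsilon+h\varepsilon^2)$.*

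The additional hypothesis asks $S$ to embed $n-1$ fixed subspaces, with smaller distortion on the smaller ones. This is the usual behavior of an oblivious sketch, and it moves the logarithm to second order. Removing it altogether requires better bounds on $\beta_2$.

## 4 Moment bounds

Let $(\xi_\alpha)$ be a finite family of independent, finitely valued random variables. Vector-valued functions of them form a Euclidean space with $\langle g,f\rangle=\mathbb E\,g^\top f$. A random matrix acts on such functions by multiplication.

Let $\mathbb E_\alpha$ be expectation over $\xi_\alpha$ alone, and let $\partial_\alpha=I-\mathbb E_\alpha$. These are commuting orthogonal projectors. The Hoeffding projectors

$$\mathcal H_\Omega=\prod_{\alpha\in\Omega}\partial_\alpha\prod_{\alpha\notin\Omega}\mathbb E_\alpha$$

are mutually orthogonal and sum to the identity.

A function $f$ has *degree at most $\ell$* if it is a sum of functions of at most $\ell$ variables each. Equivalently, $\mathcal H_\Omega f=0$ whenever $|\Omega|>\ell$. In that case

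$$\sum_\alpha\|\partial_\alpha f\|^2=\sum_\Omega|\Omega|\,\|\mathcal H_\Omega f\|^2\le\ell\|f\|^2 .\tag{8}$$

**Definition 2.** For a linear operator $M$, let $\|M\|_{(\ell)}$ be the supremum of $|\langle g,Mf\rangle|$ over unit $f,g$ of degree at most $\ell$.

This seminorm is nondecreasing in $\ell$ and invariant under adjoints. It satisfies (5), where for an operator we set $\operatorname{triu}(M)=\sum_J\Pi_-M\Pi_+$.

Suppose $M_i$ raises degrees by at most $r_i\ge0$, and $\sum_ir_i\le r$. Inserting the projector onto degree at most $\ell+r$ between the factors shows that

$$\|M_1\cdots M_k\|_{(\ell)}\le\prod_i\|M_i\|_{(\ell+r)} .\tag{9}$$

**Lemma 1.** *Let $M$ be a random matrix with at most $n$ columns and entries of degree at most $r$. Then*

$$\mathbb E\operatorname{tr}(M^\top M)^p\le n\|M\|_{(2pr)}^{2p}.$$

*Consequently $\|M\|_2\le3\|M\|_{(2pr)}$ except with probability at most $\delta/(8n^3)$.*

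*Proof.* The expectation equals $\sum_i\langle e_i,(M^\top M)^pe_i\rangle$, and the constant functions $e_i$ have degree zero. Apply (9). By Markov's inequality, the failure probability is at most $n3^{-2p}\le\delta^4/n^3$. $\square$

## 5 The nearest orthogonal matrix from a fast sketch

### 5.1 Sparse sketches

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $S$ be a sparse sketch with*

$$s\ge C\varepsilon^{-2}\big(n+\log^2n\,\log(n/\delta)\big),\qquad\zeta\ge C(\varepsilon^{-1}+\log n)\log(n/\delta).$$

*Then $\|P-T\|_2\le\varepsilon$ with probability at least $1-\delta$.*

For $\log(1/\delta)\le n/\log^2n$, the required number of rows is $O(\varepsilon^{-2}n)$.

Let $u_i^\top$ be row $i$ of $U$, so that $\sum_iu_iu_i^\top=I$ and $\|u_i\|\le1$. For $\alpha=(t,i)$ put $u_\alpha=u_i$. Multiplication by $SU=\zeta^{-1/2}\sum_\alpha\xi_\alpha u_\alpha^\top$ splits as $\mathsf a+\mathsf v$, where

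$$\mathsf af=\zeta^{-1/2}\sum_\alpha\mathbb E_\alpha(\xi_\alpha u_\alpha^\top f),\qquad\mathsf vf=\zeta^{-1/2}\sum_\alpha\partial_\alpha(\xi_\alpha u_\alpha^\top f).$$

These operators and their adjoints raise degrees by at most one. We have

$$E=L+L^*+\Lambda+\Delta,\qquad L=\mathsf a^*\mathsf v,\quad\Lambda=\mathsf a^*\mathsf a,\quad\Delta=\mathsf v^*\mathsf v-I .\tag{10}$$

**Lemma 2.** *Let $\ell\ge1$, and let $\Pi$ be an orthogonal projector of rank $d$ on $\mathbb R^n$.*

*(i) We have $\|\mathsf a\Pi\mathsf a^*-\frac dsI\|_{(\ell)}\le2\ell/s$. In particular, $\|\Pi\mathsf a^*\|_{(\ell)}=\|\mathsf a\Pi\|_{(\ell)}\le\sqrt{(d+2\ell)/s}$.*

*(ii) We can write $\Delta=\Delta_0+\Delta_1$ with*

$$\|\Delta_0\|_{(\ell)}\le\frac\ell\zeta,\qquad\|\operatorname{triu}(\Delta_0)\|_{(\ell)}\le\frac\ell\zeta,\qquad\|\Delta_1\|_{(\ell)}\le\frac{3\ell}{\sqrt{\zeta s}}\le\frac{3\ell}\zeta .$$

*Proof.* Let $f,g$ be unit functions of degree at most $\ell$. A pair $(i,r)$ with $r\in\mathcal B_t$ determines $\alpha=(t,i)$. On scalar functions define $\mathsf c_{ir}\varphi=\mathbb E_\alpha(\xi_\alpha(r)\varphi)$.

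The functions $\sqrt b\,\xi_\alpha(r)$, $r\in\mathcal B_t$, are orthonormal and have mean zero. For $\varphi$ of degree at most $\ell$, Bessel's inequality and (8) give

$$\sum_{r\in\mathcal B_t}\|\mathsf c_{ir}\varphi\|^2\le\frac1b\|\partial_\alpha\varphi\|^2,\qquad\sum_{i,r}\|\mathsf c_{ir}\varphi\|^2\le\frac\ell b\|\varphi\|^2 .\tag{11}$$

(i) With $N=U\Pi U^\top$,

$$\langle g,\mathsf a\Pi\mathsf a^*f\rangle=\frac1\zeta\sum_{r,r'}\sum_{i,i'}N_{ii'}\langle g_r,\mathsf c_{ir}\mathsf c_{i'r'}^*f_{r'}\rangle .$$

If $(i,r)$ and $(i',r')$ determine the same $\alpha$, then $\mathsf c_{ir}\mathsf c_{i'r'}^*=\delta_{rr'}b^{-1}(I-\partial_\alpha)$. These terms sum to

$$\frac ds\langle g,f\rangle-\frac1s\sum_{i,r}N_{ii}\langle\partial_\alpha g_r,\partial_\alpha f_r\rangle .$$

By (8), the second part has modulus at most $\ell/s$.

In all other terms the two operators act on different variables and commute. These terms sum to

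$$\frac1\zeta\sum_{r,r'}\sum_{i,i'}N^{rr'}_{ii'}\langle\mathsf c_{i'r'}g_r,\mathsf c_{ir}f_{r'}\rangle .$$

Here $N^{rr'}=N-\operatorname{diag}(N)$ if $r,r'$ lie in the same block, and $N^{rr'}=N$ otherwise. In both cases $\|N^{rr'}\|_2\le1$. By Cauchy–Schwarz and (11), the modulus of this sum is at most

$$\frac1\zeta\sum_{r,r'}\Big(\sum_{i'}\|\mathsf c_{i'r'}g_r\|^2\Big)^{1/2}\Big(\sum_i\|\mathsf c_{ir}f_{r'}\|^2\Big)^{1/2}\le\frac\ell{\zeta b}=\frac\ell s .$$

(ii) Expand $\langle\mathsf vg,\mathsf vf\rangle$ over pairs $\alpha,\alpha'$. Since $\xi_\alpha$ is a unit vector, the terms with $\alpha=\alpha'$ sum to

$$\langle g,f\rangle-\frac1\zeta\sum_\alpha\big\langle\mathbb E_\alpha(\xi_\alpha u_\alpha^\top g),\mathbb E_\alpha(\xi_\alpha u_\alpha^\top f)\big\rangle .$$

By (11) and (8), the second part has modulus at most $\ell/s$.

Write $\alpha\sim\alpha'$ if $\alpha\ne\alpha'$ and both have the same block index $t$. Only such pairs contribute further. Moving $\partial_\alpha$ and $\partial_{\alpha'}$ across the inner product, we can write their contribution as

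$$\frac1\zeta\sum_{\alpha\sim\alpha'}\mathbb E\big[\chi_{\alpha\alpha'}\,g_{\alpha\alpha'}f_{\alpha'\alpha}\big],\qquad\chi_{\alpha\alpha'}=\xi_\alpha^\top\xi_{\alpha'},\quad g_{\alpha\alpha'}=u_\alpha^\top\partial_{\alpha'}g,\quad f_{\alpha'\alpha}=u_{\alpha'}^\top\partial_\alpha f .$$

By $\sum_iu_iu_i^\top=I$ and (8), we have $\sum_{\alpha\sim\alpha'}\|g_{\alpha\alpha'}\|^2\le\ell$, and likewise for $f$. Now split

$$g_{\alpha\alpha'}f_{\alpha'\alpha}=(\partial_\alpha g_{\alpha\alpha'})(\partial_{\alpha'}f_{\alpha'\alpha})+(\mathbb E_\alpha g_{\alpha\alpha'})f_{\alpha'\alpha}+(\partial_\alpha g_{\alpha\alpha'})(\mathbb E_{\alpha'}f_{\alpha'\alpha}).$$

Since $\mathbb E_\alpha\chi_{\alpha\alpha'}^2=1/b$, we have $\|\chi_{\alpha\alpha'}\mathbb E_\alpha\varphi\|\le b^{-1/2}\|\varphi\|$, and the same holds with $\mathbb E_{\alpha'}$. The last two products therefore contribute at most $2\ell/(\zeta\sqrt b)$. Together with the $\ell/s$ term above, they define $\Delta_1$ and give its bound.

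The first product defines $\Delta_0$. Multiplication by $\chi_{\alpha\alpha'}$ commutes with the projectors of all other variables, so

$$\langle g,\Delta_0f\rangle=\sum_\Omega\langle\mathcal H_\Omega g,M_\Omega\mathcal H_\Omega f\rangle,\qquad M_\Omega=\frac1\zeta\sum_{\substack{\alpha\sim\alpha'\\ \alpha,\alpha'\in\Omega}}\chi_{\alpha\alpha'}u_\alpha u_{\alpha'}^\top .$$

Suppose $\Omega$ has $k_t$ elements with block index $t$. They contribute $\zeta^{-1}U^\top Z_tU$ to $M_\Omega$, where $Z_t$ has at most $k_t^2$ nonzero entries, each $\pm1$. Hence $\|M_\Omega\|_F\le|\Omega|/\zeta$ pointwise. This bounds the 2-norms of both $M_\Omega$ and $\operatorname{triu}(M_\Omega)$. Cauchy–Schwarz over $|\Omega|\le\ell$ gives the two bounds for $\Delta_0$. $\square$

*Proof of Theorem 2.* Let $c>0$ be a small absolute constant; the constants $C$ below do not depend on it. Put $\omega=\max\{\varepsilon^{-1},h\}$. If the constant in the statement is large enough, then

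$$\frac{n+h^2p}s\le c^2\varepsilon^2,\qquad\frac p\zeta\le\frac c\omega,\qquad\text{and hence}\qquad\frac ps\le\frac{c^2}{\omega^2}.\tag{12}$$

For $J\in\mathcal D_j$ and $k\ge1$ define

$$W_{k,J}=\Pi_-E(\Pi_0E)^{k-1}\Pi_+ .$$

Up to padding with zeros, $E_{J_-J_+}=W_{1,J}$. When $\eta<1$, the Neumann series gives $K_J=\sum_{k\ge2}(-1)^kW_{k,J}$.

*Step 1: two approximate relations.* Fix $1\le k\le h$ and $J\in\mathcal D_j$, and set

$$\rho=\frac k\omega,\qquad\phi=24c(\varepsilon+\rho),\qquad\theta_j=24c\big(\varepsilon\sqrt{2^j/n}+\rho\big),\qquad\gamma=\frac{|J_0|}s .$$

Then $\theta_j\le\phi\le48c\min\{1,k\varepsilon\}\le1$ and $\gamma\le c^2\varepsilon^2\le\phi^2$. In the seminorm $\|\cdot\|_{(6kp)}$, Lemma 2 and (12) give

$$\|\Delta\|\le24c\rho,\quad\|\mathsf v\|\le2,\quad\|\mathsf a\|\le\frac\phi6,\quad\|\mathsf a\Pi_\pm\|\le\frac{\theta_j}6,\quad\|\mathsf a\Pi_0\mathsf a^*-\gamma I\|\le12c^2\rho^2 .$$

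The products below raise degrees by at most $2k$, and $4kp+2k\le6kp$. By (9), we may estimate them in $\|\cdot\|_{(4kp)}$ by multiplying these bounds.

In such estimates, each of $L,L^*,\Lambda,\Delta$ contributes a factor at most $\phi$. Each of

$$\Delta,\qquad\Pi_-L,\qquad\Pi_-\Lambda,\qquad L^*\Pi_+,\qquad\Lambda\Pi_+\tag{13}$$

contributes a factor at most $\theta_j$. Moreover,

$$\begin{aligned}L^*\Pi_0L&=\gamma I+\big[\gamma\Delta+\mathsf v^*(\mathsf a\Pi_0\mathsf a^*-\gamma I)\mathsf v\big],\\ L^*\Pi_0\Lambda&=\gamma L^*+\big[\mathsf v^*(\mathsf a\Pi_0\mathsf a^*-\gamma I)\mathsf a\big].\end{aligned}\tag{14}$$

Each bracket contributes at most $24c^3\varepsilon^2\rho+48c^2\rho^2\le\theta_j\phi$.

*Step 2: cancellation.* A *word* of length $q$ is a product

$$\Pi_-w_1\Pi_0w_2\cdots\Pi_0w_q\Pi_+,\qquad w_i\in\{L,L^*,\Lambda,\Delta\}.$$

We show by induction that, for $1\le q\le k$, its seminorm $\|\cdot\|_{(4kp)}$ is at most $q\theta_j\phi^{q-1}$. This is immediate if the word contains a factor from (13), as it always does when $q=1$.

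Otherwise no letter is $\Delta$, and $w_1=L^*$, $w_q=L$. Let $i$ be the first index with $w_{i+1}\ne L^*$, and apply (14) to $w_i\Pi_0w_{i+1}$. The term containing the bracket is bounded by $\theta_j\phi^{q-1}$.

If $w_{i+1}=L$ and the pair is at either end of the word, the remaining term vanishes, because $\Pi_-,\Pi_0,\Pi_+$ are mutually orthogonal. In every other case it is $\gamma$ times a word of length $q-1$ or $q-2$. By induction and $\gamma\le\phi^2$, it is bounded by $(q-1)\theta_j\phi^{q-1}$. This proves the claim.

By (10), $W_{k,J}$ is a sum of $4^k$ words, so

$$\|W_{k,J}\|_{(4kp)}\le4^kk\,\theta_j\phi^{k-1}.\tag{15}$$

*Step 3: the linear terms.* Taking $k=1$ in Step 1 gives $\|E\|_{(4p)}\le Cc\varepsilon$. For $\operatorname{triu}(E)$, use Lemma 2(ii) on $\Delta_0$ and (5) on the other terms of (10). With (12), this gives

$$\|\operatorname{triu}(E)\|_{(4p)}\le\frac{6p}\zeta+\frac{18hp}{\sqrt{\zeta s}}+5\sum_{j<h}\sqrt{\frac{2^j+12p}s}\le Cc\varepsilon .$$

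*Step 4: conclusion.* The entries of $E$ have degree at most $2$, and those of $W_{k,J}$ have degree at most $2k$. Apply Lemma 1 to $E$, to $\operatorname{triu}(E)$, and to all $W_{k,J}$ with $k\le h$. These are at most $2n^2$ matrices, so all the bounds hold together with probability at least $1-\delta$.

On this event $\eta+\|\operatorname{triu}(E)\|_2\le Cc\varepsilon\le1/2$. Since $\sum_j\theta_j\le Cck$, (15) with $k=1$ gives $\beta_1\le Cc\le1/3$. Using (15) for $2\le k\le h$ and $\|W_{k,J}\|_2\le\eta^k$ for $k>h$, we get

$$\beta_2\le Cc\varepsilon\sum_{k\ge2}k^3(192c)^{k-1}+h\sum_{k>h}\eta^k\le Cc\varepsilon .$$

By (7) and Theorem 1, $\|P-T\|_2\le Cc\varepsilon$, which is at most $\varepsilon$ for small $c$. $\square$

**Remark 2.** For fixed $\delta$, one pass over $A$ and $O(\zeta\operatorname{nnz}(A)+\varepsilon^{-2}n^3)$ operations produce $H=(A^\top S^\top SA)^{1/2}$ with $\|AH^{-1}-T\|_2\le\varepsilon$. The triangle inequality also gives

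$$\big|\,\|A-P\|_2-\|A-T\|_2\big|\le\varepsilon .$$

This removes the factor $(1+\varepsilon)/(1-\varepsilon)$ that multiplies $\|A-T\|_2$ in [17].

### 5.2 Trigonometric sketches

**Theorem 3.** *Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $S$ be a trigonometric sketch with*

$$s\ge C\varepsilon^{-2}\big(n+\log^2n\,\log(m/\delta)\big)\log(n/\delta).$$

*Then $\|P-T\|_2\le\varepsilon$ with probability at least $1-\delta$.*

No cancellation is needed at this sketch size. What is needed is a bound on thin blocks of $E$ in which the moment order does not multiply the leading term.

**Lemma 3.** *Let $x_1,\dots,x_s$ be independent copies of a finitely valued vector $x$ with $\mathbb Exx^\top=I$. Let $\Pi$ be an orthogonal projector, and suppose $\|x\|^2\le\nu$ and $\|\Pi x\|^2\le d$ pointwise. Then $E=\frac1s\sum_\alpha x_\alpha x_\alpha^\top-I$ satisfies*

$$\|E\Pi\|_{(\ell)}\le\sqrt{\frac\nu s}+2\sqrt{\frac{d\ell}s}+\frac{2\ell\sqrt{\nu d}}s .$$

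*Proof.* Put $y_\alpha=\Pi x_\alpha$ and $Z_\alpha=x_\alpha y_\alpha^\top-\Pi$. Then

$$\mathbb EZ_\alpha=0,\qquad\|Z_\alpha\|_2\le2\sqrt{\nu d},\qquad\mathbb EZ_\alpha Z_\alpha^\top\preceq dI,\qquad\mathbb EZ_\alpha^\top Z_\alpha\preceq\nu I .$$

As operators, $Z_\alpha=\partial_\alpha Z_\alpha\mathbb E_\alpha+\mathbb E_\alpha Z_\alpha\partial_\alpha+\partial_\alpha Z_\alpha\partial_\alpha$. Sum over $\alpha$ and test against unit $f,g$ of degree at most $\ell$. By (8), the third sum contributes at most $2\ell\sqrt{\nu d}$. The second contributes at most $\sqrt d\sum_\alpha\|\partial_\alpha f\|\le\sqrt{ds\ell}$.

For the first sum, expand $\|\sum_\alpha\partial_\alpha Z_\alpha\mathbb E_\alpha f\|^2$. The diagonal terms total at most $s\nu$. For $\alpha\ne\alpha'$, put $f'=\mathbb E_\alpha\partial_{\alpha'}f$ and $f''=\mathbb E_{\alpha'}\partial_\alpha f$. Since $\partial_\alpha Z_\alpha\mathbb E_\alpha=\partial_\alpha x_\alpha y_\alpha^\top\mathbb E_\alpha$, the cross term equals

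$$\langle x_\alpha y_\alpha^\top f',\,x_{\alpha'}y_{\alpha'}^\top f''\rangle=\sum_{k,i,i'}\Big\langle\mathbb E_\alpha\big(x_\alpha(k)y_\alpha(i)f''_{i'}\big),\ \mathbb E_{\alpha'}\big(x_{\alpha'}(k)y_{\alpha'}(i')f'_i\big)\Big\rangle .$$

Here we used that $f'$ does not depend on $x_\alpha$, and $f''$ does not depend on $x_{\alpha'}$.

The coordinates $x_\alpha(k)$ are orthonormal functions. By Bessel's inequality in $k$, the squared norms of the left arguments sum to at most $\sum_{i,i'}\|y_\alpha(i)f''_{i'}\|^2\le d\|\partial_\alpha f\|^2$. The right arguments are treated in the same way. Each cross term is thus at most $d\|\partial_\alpha f\|\|\partial_{\alpha'}f\|$, and together they total at most $ds\ell$.

The first sum therefore contributes at most $\sqrt{s\nu}+\sqrt{ds\ell}$. Dividing the three contributions by $s$ proves the lemma. $\square$

*Proof of Theorem 3.* Put $\lambda=\log(m/\delta)$. We may assume $(n+h^2\lambda)p/s\le c^2\varepsilon^2$ for a small absolute constant $c$. Let $z_i=\sqrt m\,U^\top\Xi F^\top e_i$, so that $\frac1m\sum_iz_iz_i^\top=I$. Let $\Pi_J$ project onto the coordinates in $J$.

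A convex $L_0$-Lipschitz function of independent signs exceeds its mean by $L_0t$ with probability at most $e^{-t^2/8}$. This is Ledoux's inequality, used for the same purpose in [18]. The function $\|\Pi_Jz_i\|$ is convex and $\sqrt2$-Lipschitz in the signs, and its second moment is at most $2|J|$. By a union bound, with probability at least $1-\delta/2$,

$$\|\Pi_Jz_i\|^2\le d_j:=C(2^j+\lambda)\qquad\text{for all }i,\ j,\ J\in\mathcal D_j .$$

The interval at level $h-1$ is $\{1,\dots,n\}$, so also $\|z_i\|^2\le\nu:=d_{h-1}\le C(n+\lambda)$. Fix such a $\Xi$.

For sampling with replacement, use Lemma 3 with $x$ uniform on the $z_i$ and $\ell=2p$, noting that $\ell\nu\le s$. Apply it once to the restriction of $x$ to $J$ with $\Pi=I$, and once to $x$ with $\Pi=\Pi_J$. By Lemma 1, with probability at least $1-\delta/2$,

$$\|E_{JJ}\|_2\le C\sqrt{\frac{d_jp}s},\qquad\|E\Pi_J\|_2^2\le C\,\frac{\nu+d_jp}s\qquad\text{for all }j,\ J\in\mathcal D_j .$$

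The same bounds hold without replacement. Indeed, the trace in Lemma 1 is a convex function of the sum of the sampled matrices, and the expectation of such a function is no larger without replacement than with it [9].

It follows that $\eta+\beta_1\le Cc\varepsilon$. Since $\|K_J\|_2\le2\|E\Pi_J\|_2^2$ and $h\le p$,

$$\beta_2\le C\,\frac{h\nu+(n+h\lambda)p}s\le Cc^2\varepsilon^2 .$$

The result follows from (6) and Theorem 1. $\square$

## 6 On the limits of row selection

**Theorem 4.** *(a) Every $A$ of full column rank admits a row selection with $s\le C\varepsilon^{-2}n\log^2n$ and $\|P-T\|_2\le\varepsilon$.*

*(b) Fix $\vartheta\in(0,1/2)$. There are $c_\vartheta,\varepsilon_0>0$ such that, for all sufficiently large $n$, some $A$ with $n$ independent columns has the following property. If $n^{-\vartheta}\le\varepsilon\le\varepsilon_0$, then every row selection with $\|P-T\|_2\le\varepsilon$ has*

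$$s\ge c_\vartheta\,\varepsilon^{-2}n\log^2n .$$

The restriction $\vartheta<1/2$ is necessary. By Carathéodory's theorem, $n(n+1)/2$ weighted rows suffice for $G=I$.

The proof of (b) uses a matrix on which every small selection makes an error of high rank.

**Lemma 4.** *Let $d$ and $m_0$ be powers of two, with $d$ sufficiently large and $2d\le m_0\le d^2/\log^2d$. There are $B_1,B_2\in\mathbb R^{m_0\times d}$ such that $[B_1,B_2]$ has orthonormal columns and the following holds. If $D\succeq0$ is diagonal, has $k\le m_0/64$ nonzeros, and satisfies $\|B_1^\top DB_1-I\|_2\le1/2$, then*

$$\sigma_{d/4}(B_1^\top DB_2)\ge\tfrac1{60}\sqrt{d/k}.$$

*Proof.* Let $B_1$ consist of $d$ columns of the normalized Hadamard matrix, so that its rows have squared norm $d/m_0$. Call $D$ *admissible* if it satisfies the hypotheses. Its entries then lie in $[0,2m_0]$. Put $N_D=B_1^\top D(I-B_1B_1^\top)$.

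The $k$ rows of $B_1$ selected by $D$ form a matrix of squared Frobenius norm $kd/m_0$. On some subspace of dimension $d/2$, this matrix has squared norm at most $2k/m_0$. For a unit vector $x$ in that subspace,

$$\tfrac12\le x^\top B_1^\top DB_1x\le\sqrt{2k/m_0}\,\|DB_1x\| .$$

Hence $\|N_D^\top x\|^2\ge m_0/(8k)-9/4\ge m_0/(16k)$, and so $\sigma_{d/2}(N_D)\ge\frac14\sqrt{m_0/k}$.

Let $\Gamma\in\mathbb R^{m_0\times d}$ be standard Gaussian, and let $V$ contain the leading $d/2$ right singular vectors of $N_D$. Then $\Gamma_0=V^\top\Gamma$ is a $d/2\times d$ standard Gaussian matrix. Its Frobenius distance $\psi$ from the matrices of rank at most $d/4$ is 1-Lipschitz, and

$$\tfrac12\sqrt d\,\sigma_{d/2}(\Gamma_0)\le\psi\le\tfrac12\sqrt d\,\sigma_{d/4}(\Gamma_0).$$

Gordon's bound $\mathbb E\sigma_{d/2}(\Gamma_0)\ge\sqrt d-\sqrt{d/2}$ gives $\mathbb E\psi\ge d/7$. Gaussian concentration then gives $\psi\ge d/14$ except with probability $e^{-d^2/392}$; see [5] for both facts. Outside that event,

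$$\sigma_{d/4}(N_D\Gamma)\ge\sigma_{d/2}(N_D)\,\sigma_{d/4}(\Gamma_0)\ge\tfrac1{28}\sqrt{m_0d/k}.\tag{16}$$

Partition $[0,2m_0]^{m_0}$ into cubes of side $1/m_0$. For each $k$ and each cube, pick one admissible $D$ with $k$ nonzeros in that cube, if there is one. This gives $\exp(O(m_0\log m_0))=\exp(o(d^2))$ matrices. With probability tending to one, (16) holds for all of them, $\|\Gamma\|_2\le2\sqrt{m_0}$, and $\Gamma'=(I-B_1B_1^\top)\Gamma$ has full rank. Fix such a $\Gamma$.

Within a cube, $N_D\Gamma$ changes by at most $2/\sqrt{m_0}$ in norm. So (16) holds for every admissible $D$, with $1/30$ in place of $1/28$. Take $B_2=\Gamma'(\Gamma'^\top\Gamma')^{-1/2}$. Then

$$\sigma_{d/4}(B_1^\top DB_2)\ge\sigma_{d/4}(N_D\Gamma)/\|\Gamma'\|_2\ge\tfrac1{60}\sqrt{d/k}.\qquad\square$$

*Proof of Theorem 4.* (a) By [3], for every $\eta\in(0,1)$ there is a row selection with $O(n/\eta^2)$ rows that is an $\eta$-embedding of $\mathrm{Range}(A)$. Take $\eta=\varepsilon/(Ch)$ and use Corollary 1.

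(b) Choose $N$, $d$, $m_0$ in turn as the largest powers of two with

$$N\le n^{1/2-\vartheta},\qquad2dN\le n,\qquad m_0\le d^2/\log^2d .$$

It suffices to construct $A$ with $2dN$ columns. Since $S^\top S$ is diagonal, taking a direct sum with an identity matrix makes both $P$ and $T$ direct sums, and this supplies the missing columns.

*Construction.* We use a variant of the Hilbert matrix, the standard example for triangular truncation. For $1\le t,l\le N$, let

$$\Phi_{tl}=\frac1{N\sin\big(\pi(t-l-\frac12)/N\big)} .$$

With $k$ running over $-(N-1)/2,\dots,(N-1)/2$, a geometric sum gives

$$\frac1N\sum_ke^{2\pi\mathrm ik(t-1/2)/N}e^{-2\pi\mathrm ikl/N}=-(-1)^{t-l}\Phi_{tl}.$$

The left side is the $(t,l)$ entry of a product of two unitary matrices, so $\Phi$ is orthogonal. For $l<t$ we have $\Phi_{tl}\ge1/(\pi(t-l))$, and therefore

$$\mu_t:=\sum_{l<t}\Phi_{tl}\ge\frac{\log t}\pi .$$

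Let $U$ have $N$ row blocks of height $m_0$. Its column blocks have width $d$ and are ordered $(1,1),(1,2),(2,1),(2,2),\dots,(N,2)$. With $B_1,B_2$ from Lemma 4, set

$$U_{t,(l,1)}=\delta_{tl}B_1,\qquad U_{t,(l,2)}=\Phi_{tl}B_2 .$$

The columns of $U$ are orthonormal. Put $A=U\operatorname{diag}(\tau,\tau^2,\dots,\tau^{2dN})$. By Proposition 1, we can choose $\tau$ so small that $\|X-R^{-1}\|_2\le1/n$ whenever $\eta\le1/2$.

*An identity for the error.* Suppose a row selection achieves $\|P-T\|_2\le\varepsilon\le\varepsilon_0\le1/8$. Then $\eta\le1/2$ by (3), so

$$\|R^{-1}-I\|_2\le2\varepsilon,\qquad\|R-I\|_2\le3\varepsilon .$$

Write $S^\top S=\operatorname{diag}(D_1,\dots,D_N)$, where $D_t$ has $k_t$ nonzeros and $\sum_tk_t\le s$. With $Z_t=B_1^\top D_tB_2$,

$$G_{(t,1),(l,1)}=\delta_{tl}B_1^\top D_tB_1,\qquad G_{(t,1),(l,2)}=\Phi_{tl}Z_t .$$

Let $X_2$ be the principal submatrix of $R^{-1}$ on the blocks $(l,2)$, and put $M=(\Phi\otimes I_d)X_2$. Since $R^\top=GR^{-1}$ and $R^{-1}$ is upper triangular,

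$$(R^\top)_{(t,1),(l,2)}=Z_tM_{tl}\qquad\text{for }l<t .$$

For $l\ge t$ this block is zero, because $R^\top$ is lower triangular. These blocks together form a submatrix of $R^\top-I$. Multiplying it by $\mathbf 1_N\otimes I_d$, whose squared Frobenius norm is $Nd$, gives

$$\sum_t\|Z_t(\mu_tI+F_t)\|_F^2\le9\varepsilon^2Nd,\qquad F_t=\sum_{l<t}(M-\Phi\otimes I_d)_{tl}.\tag{17}$$

Also $\|M-\Phi\otimes I_d\|_2\le2\varepsilon$. By the block version of (5), its strictly lower block triangular part has norm at most $2\varepsilon\log_2N$. Hence

$$\sum_t\|F_t\|_F^2\le(2\varepsilon\log_2N)^2Nd .\tag{18}$$

*Counting rows.* In each of (17), (18) and $\sum_tk_t\le s$, fewer than $N/5$ summands exceed $5/N$ times the right side. So some $t>N/4$ satisfies

$$\|Z_t(\mu_tI+F_t)\|_F^2\le45\varepsilon^2d,\qquad\|F_t\|_F^2\le C\varepsilon^2d\log^2N,\qquad k_t\le5s/N .$$

For large $N$ we have $\mu_t\ge\frac14\log N$. If $\varepsilon_0$ is small, at most $d/8$ singular values of $F_t$ exceed $\mu_t/2$. Thus $\|(\mu_tI+F_t)x\|\ge\mu_t\|x\|/2$ on a subspace of dimension at least $7d/8$.

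The image of that subspace meets the span of the leading $d/4$ right singular vectors of $Z_t$ in dimension at least $d/8$. Therefore

$$\frac d8\cdot\frac{\mu_t^2}4\,\sigma_{d/4}(Z_t)^2\le45\varepsilon^2d,\qquad\text{so}\qquad\sigma_{d/4}(Z_t)\le\frac{C\varepsilon}{\log N}.$$

The matrix $B_1^\top D_tB_1$ is a principal submatrix of $G$, so it is within $1/2$ of the identity. By Lemma 4, either $k_t>m_0/64$ or $k_t\ge d\log^2N/(C\varepsilon^2)$. Consequently

$$s\ge\frac1C\min\big\{Nm_0,\ \varepsilon^{-2}Nd\log^2N\big\}.$$

The first term is at least $n^{3/2+\vartheta}/(C\log^2n)$, and the second is at most $n^{1+2\vartheta}\log^2n$. For large $n$, the minimum is therefore the second term. Since $Nd>n/4$ and $N>\frac12n^{1/2-\vartheta}$, the result follows. $\square$

**Remark 3.** Applying the selection of [3] to this $A$ shows that the first bound of Corollary 1 is sharp. In particular, an embedding with distortion of order $1/\log n$ can leave $P$ at a constant distance from $T$.

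## 7 Conclusions

The nearest $S^\top S$-orthogonal matrix approximates the solution of (1) in the 2-norm, whatever the conditioning of $A$. For sparse and trigonometric sketches this holds at the usual embedding dimensions, up to the stated terms involving $\delta$ and $m$. Row selection needs an additional factor $\log^2n$, even with full knowledge of $A$. Two sketches with the same size and distortion can therefore give polar factors, and Q factors, of very different accuracy.

We have not optimized the constants. One question about the sparsity also remains open. For $\varepsilon>1/\log n$ and fixed $\delta$, Theorem 2 asks for order $\log^2n$ nonzeros per column, while order $\varepsilon^{-1}\log n$ suffices for an embedding. We do not know whether this difference is necessary.
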